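# The Price of Time-Binned Source Weights in Domain-Adapted Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A source domain can resemble the target at one noise level and differ from it at another. For this reason, the domain-adapted diffusion model of Yang et al. (2026) is run with separate source weights in several time bins, although its theory treats a single weight vector. We ask how much target data this freedom costs. Given $K$ candidate score networks in dimension $d$ and $n$ target observations, we show that the minimax excess score-matching risk over the best bin-by-bin choice is

$$
\frac{\log K}{n}\sum_b\min\Bigl\{1,\ |I_b|\sqrt{d\log n}\Bigr\}
$$

up to universal constants, where $|I_b|$ is the length of bin $b$ in log noise-to-signal ratio. This holds when $d\ge\log n$, under an explicit polynomial sample-size condition. The cost therefore stops growing once the bins reach width $1/\sqrt{d\log n}$. The upper bound has leading constant one and requires no smoothness, overlap or realizability. In particular, agnostic score estimation from a finite class at one noise level has minimax rate $\sqrt{d\log n}\,\log K/n$, whereas earlier bounds without smoothness are linear in $d$. Under bounded density ratios, validating exact mixture scores separately at each noise level achieves the same dependence on $d$.

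## 1 Introduction

Conditional diffusion models can supply the randomized samples of a conditional randomization test (CRT), but target data are often too scarce to train them. Yang et al. (2026) therefore train on a weighted mixture of domains. They call the resulting generator DA-Diff and the resulting test DA-CIT.

Their theorems use one weight vector for all diffusion times. Their implementation splits time into five bins and tunes the weights in each bin separately, and an ablation finds little sensitivity to the number of bins (their Appendices E, G and I). Noise-dependent use of auxiliary data also underlies the method of Daras et al. (2025).

Every additional bin is another decision made from the same small target sample. This suggests the following question.

> What is the statistical price of letting the source weights depend on diffusion time, and what happens to it as the bins shrink?

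There are two natural guesses. A choice among $K$ models usually costs $\log K/n$, so $B$ bins might cost $B\log K/n$. The denoising loss has size $d$, so the usual envelope arguments suggest a ceiling of $d\log K/n$ per unit of log noise. The per-level bound of Gupta et al. (2024) is likewise linear in $d$. Kumar et al. (2025) nearly remove the dimension, but they require one smooth hypothesis for all times, which excludes arbitrary switching between networks.

We show that the first guess is correct until the bins have width $1/\sqrt{d\log n}$, and that further refinement is free. There are three results.

1. **An oracle inequality for every binning** (Theorem 1). It holds for arbitrary candidate networks and any target with a second moment. The main ingredient is an identity for the effect of side information on denoising error.
2. **A matching lower bound** (Theorem 2), including the factor $\sqrt{\log n}$. It holds even when all density ratios lie in $[1/2,2]$ and some schedule of sources is nearly exact.
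3. **A guarantee for ordinary validation** (Theorem 3). Under the overlap implied by the assumptions of Yang et al., choosing among population mixture scores at every noise level costs $\widetilde O(\sqrt d/n)$ per unit of log noise.

## 2 Preliminary

### 2.1 Diffusion model

Let $(X,Z)\sim P$, where $X\in\mathbb R^d$ and $Z$ takes values in a standard Borel space. The forward process of Yang et al. has marginals $X(t)=a_tX+\sigma_t\xi$, with $a_t=e^{-t/2}$, $\sigma_t^2=1-e^{-t}$ and independent $\xi\sim N(0,I_d)$. We use the coordinates

$$
\tau=\log(\sigma_t^2/a_t^2),\qquad X_\tau=X+e^{\tau/2}\xi .
$$

The range $[t_0,T]$ becomes an interval $J=[\tau_0,\tau_1]$ of length $\Lambda$. For a law $\mu$ on $\mathbb R^d$, we write $\mu_\tau$ for both $\mu*N(0,e^\tau I_d)$ and its density.

A score network $s$ corresponds to the noise predictor $f(y,z,\tau)=-\sigma_ts(a_ty,z,t)$. The exact predictor is $f_P=\mathbb E_P[\xi\mid X_\tau,Z]$. Define

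$$
L_\tau(x,z;f)=\tfrac12\mathbb E_\xi\bigl\|f(x+e^{\tau/2}\xi,z,\tau)-\xi\bigr\|^2,
$$

$$
r_\tau(f)=\tfrac12\mathbb E_P\|f-f_P\|^2=\mathbb E_PL_\tau(X,Z;f)-\mathbb E_PL_\tau(X,Z;f_P).
\tag{1}
$$

Predictors inside expectations are evaluated at $(X_\tau,Z,\tau)$. Put $\mathcal R_I(f)=\int_Ir_\tau(f)\,d\tau$ and $\mathcal R=\mathcal R_J$. Since $d\tau=dt/\sigma_t^2$, the risk $\mathcal R$ is $(T-t_0)/2$ times the target risk $\mathcal R_0$ of Yang et al.

We use the relative de Bruijn identity (Verdú, 2010). For compactly supported laws $\mu,\nu$ on $\mathbb R^d$ and $a<b$,

$$
\tfrac12\int_a^b\mathbb E_\mu\|f_\mu-f_\nu\|^2d\tau=\mathrm{KL}(\mu_a\|\nu_a)-\mathrm{KL}(\mu_b\|\nu_b).
\tag{2}
$$

### 2.2 Domain adaptation with time-binned weights

We are given $K\ge2$ predictors $f_1,\dots,f_K$ and $n\ge3$ independent observations from $P$. The predictors may be pretrained source networks, or weighted-ERM networks for a finite grid of weight vectors. They are trained independently of the $n$ observations and treated as fixed.

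A *binning* is a partition of $J$ into intervals $I_1,\dots,I_B$. A *schedule* assigns one candidate to each bin. Write

$$
\kappa(\lambda)=\sqrt{d\lambda}+\lambda,\qquad \kappa=\kappa(\log n).
$$

The risk of the best schedule and the *effective number of bins* are

$$
\mathcal R^\star=\sum_{b=1}^B\min_k\mathcal R_{I_b}(f_k),\qquad B_{\rm eff}=\sum_{b=1}^B\min\{1,\kappa|I_b|\}.
$$

We also allow the *unbinned* case, in which $\mathcal R^\star=\int_J\min_kr_\tau(f_k)\,d\tau$ and $B_{\rm eff}=\kappa\Lambda$.

For exact source scores, $\mathcal R(f_k)=(T-t_0)G_{kk}/2$, where $G$ is the discrepancy matrix of Yang et al. Thus $\mathcal R^\star$ is a time-resolved version of the smallest source discrepancy.

## 3 Theoretical results

Theorems 1 and 2 determine the price of a binning. Theorem 3 treats validation of the weights, and Corollary 2 gives the consequence for testing. The proofs are in Appendix C. The side-information identity is proved in C.1 and turned into an estimator in C.2. The hard instances are built in C.3 and C.4, and validation is analyzed in C.5. Throughout, $c$ and $C$ denote positive universal constants.

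### 3.1 The price of time-binned weights

**Assumption 1 (Integrability).** We have $\mathbb E_P\|X\|^2<\infty$. Each $f_k$ is Borel, and $\sup_{y,z,\tau}\|f_k(y,z,\tau)\|/(1+\|y\|)<\infty$.

Neither quantity enters the bounds. The network class of Yang et al. is bounded and satisfies the second condition.

**Theorem 1 (Upper bound).** *For every binning, including the unbinned case, Algorithm 1 returns a predictor $\widehat f$ such that, under Assumption 1,*

$$
\mathbb E\,\mathcal R(\widehat f)\le\mathcal R^\star+8\,B_{\rm eff}\,\frac{\log K}{n}.
$$

*In the unbinned case, for every $\tau\in J$,*

$$
\mathbb E\,r_\tau(\widehat f)\le\min_kr_\tau(f_k)+8\kappa\,\frac{\log K}{n}.
\tag{3}
$$

**Theorem 2 (Lower bound).** *For every $\eta\in(0,1)$ there are $c_\eta>0$ and $n_\eta$ with the following property. Fix a binning, or the unbinned case, and suppose that*

$$
n\ge n_\eta,\qquad d\ge\log n,\qquad\Lambda\ge1,\qquad n\ge(B_{\rm eff}\log K)^2 .
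\tag{4}
$$

*Then there exist sources $Q_1,\dots,Q_K$, a finite family $\mathcal P$ of targets, and a number $\rho\ge c_\eta B_{\rm eff}\log K/n$. All these laws are compactly supported on $\mathbb R^d$, involve no covariate, and have pairwise density ratios in $[1/2,2]$. With $f_k=f_{Q_k}$:*

*(i) Every $P\in\mathcal P$ satisfies $\mathcal R^\star+\mathrm{KL}(P_{\tau_1}\|Q_{1,\tau_1})\le\eta\rho$.*

*(ii) If $P$ is uniform on $\mathcal P$, then all estimators $\widehat f$ and $\widehat P$ based on $n$ observations satisfy*

$$
\mathbb E\,\mathcal R(\widehat f)\ge\rho,\qquad\mathbb E\,\mathrm{KL}(P_{\tau_0}\|\widehat P)\ge\rho .
$$

Under (4) we have $\kappa\asymp\sqrt{d\log n}$, so the two theorems give the rate in the abstract.

**Remark 1.** Since $\eta$ is arbitrary, the order of the remainder cannot be reduced by placing a larger constant in front of $\mathcal R^\star$. The second inequality in (ii) shows that the price is also paid by the generated distribution, whatever method produces it.

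**Remark 2 (Fine bins can be needed).** Take the instance of Theorem 2 for the unbinned case, and any binning with $B\le c_\eta\kappa\Lambda/16$. Theorem 1 for this binning has remainder at most $\rho/2$. By (ii), some target in $\mathcal P$ therefore has best binned risk at least $\rho/2$. Its best unbinned risk is at most $\eta\rho$.

**Corollary 1 (One noise level).** *Suppose that $n$ is sufficiently large, $d\ge\log n$ and $n\ge4d\log n\,(\log K)^2$. At every fixed $\tau$,*

$$
\sup_{f_1,\dots,f_K}\ \inf_{\widehat f}\ \sup_P\Bigl\{\mathbb E\,r_\tau(\widehat f)-\min_kr_\tau(f_k)\Bigr\}\asymp\frac{\sqrt{d\log n}\,\log K}{n},
$$

*where the suprema are subject to Assumption 1.*

### 3.2 Selecting the weights by validation

Algorithm 1 combines the candidates nonlinearly. If the candidates are exact scores of laws that overlap with the target, it is enough to select one of them.

**Assumption 2 (Overlap).** For some $A\ge1$ and every $k$, we have $f_k=f_{Q_k}$, where $A^{-1}P(\cdot|z)\le Q_k(\cdot|z)\le A\,P(\cdot|z)$ for $P$-almost every $z$.

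Lemma 1 of Yang et al. identifies the population minimizer of weighted ERM with the conditional score of the weighted mixture. Their Assumption 2 bounds the ratio of that conditional density to the target's from both sides. Their population minimizers therefore satisfy our Assumption 2 for any finite grid of weights.

**Theorem 3 (Validation without bins).** *Let $\widehat k(\tau)$ be the smallest minimizer of $k\mapsto\sum_{i=1}^nL_\tau(X_i,Z_i;f_k)$. Under Assumption 2, for every $\tau$,*

$$
\mathbb E\,r_\tau(f_{\widehat k(\tau)})\le2\min_kr_\tau(f_k)+C\,\frac{\sqrt d\,\log^3(nKA)}{n}.
$$

Integrating over $J$ bounds the risk of the selected schedule, however often it switches. The instances of Theorem 2 have $A=2$, so the factor $\sqrt d$ is necessary here too. As in Yang et al., the loss $L_\tau$ averages over the injected noise.

### 3.3 Conditional independence testing

Let $\iota_T=\mathbb E\,\mathrm{KL}\bigl(\mathrm{Law}(X(T)\mid Z)\,\|\,N(0,I_d)\bigr)$. Take $n'$ further target observations of $(X,Y,Z)$ and diffuse their $X$-coordinates to time $t_0$. This preserves the null hypothesis $X\perp\!\!\!\perp Y\mid Z$.

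**Corollary 2 (Type I error).** *Project the values of $\widehat f$ onto a sufficiently large centered ball, and generate the CRT copies by the resulting reverse SDE from $T$ to $t_0$. Under Assumption 1 and the null hypothesis, for every test statistic,*

$$
\mathbb P(p\le\alpha)\le\alpha+\sqrt{\frac{n'}2\Bigl(\iota_T+\mathcal R^\star+9B_{\rm eff}\frac{\log K}{n}\Bigr)} .
$$

No single candidate needs to be accurate at all noise levels.

## 4 Conclusion

Tuning the source weights in $B$ time bins costs as much as $B_{\rm eff}$ separate model choices. When $d\ge\log n$, this number saturates at order $\sqrt{d\log n}$ per unit of log noise.

The results have three limitations. The bounds are matched only under (4), and for $d<\log n$ we do not determine the logarithmic factor. Algorithm 1 solves an infinite-dimensional convex problem, and we make no claim about its running time. Finally, we analyze the choice among fixed candidates, and not the particular weight updates that Yang et al. interleave with training.

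## References

- Anantharam, V. and Baccelli, F. (2015). Capacity and error exponents of stationary point processes under random additive displacements. *Adv. Appl. Probab.* 47.
- Audibert, J.-Y. (2009). Fast learning rates in statistical inference through aggregation. *Ann. Statist.* 37.
- Berrett, T., Wang, Y., Barber, R. F. and Samworth, R. (2020). The conditional permutation test for independence while controlling for confounders. *JRSS B* 82.
- Biroli, G., Bonnaire, T., de Bortoli, V. and Mézard, M. (2024). Dynamical regimes of diffusion models. *Nature Commun.* 15.
- Chen, S., Chewi, S., Li, J., Li, Y., Salim, A. and Zhang, A. (2023). Sampling is as easy as learning the score. *ICLR*.
- Daras, G., Rodriguez-Munoz, A., Klivans, A., Torralba, A. and Daskalakis, C. (2025). Ambient Diffusion Omni: training good models with bad data. arXiv:2506.10038.
- Farghly, T., Dupuis, B., Durmus, A. and Simsekli, U. (2026). Benign overfitting does not occur in diffusion models. arXiv:2607.02671.
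- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Gupta, S., Parulekar, A., Price, E. and Xun, Z. (2024). Improved sample complexity bounds for diffusion model training. *NeurIPS*; arXiv:2311.13745.
- Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37.
- Kumar, S., Nagaraj, D. and Sarkar, P. (2025). Dimension-free score matching and time bootstrapping for diffusion models. arXiv:2502.10354.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.
- Li, M. and Chen, S. (2024). Critical windows: non-asymptotic theory for feature emergence in diffusion models. *ICML*.
- Oko, K., Akiyama, S. and Suzuki, T. (2023). Diffusion models are minimax optimal distribution estimators. *ICML*.
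- Poltyrev, G. (1994). On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory* 40.
- Tsybakov, A. (2003). Optimal rates of aggregation. *COLT*.
- van Erven, T., Reid, M. and Williamson, R. (2012). Mixability is Bayes risk curvature relative to log loss. *JMLR* 13.
- Verdú, S. (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory* 56.
- Vovk, V. (1990). Aggregating strategies. *COLT*.
- Xie, C., Blanchet, J. and Xu, R. (2026). Sobolev regularized score difference estimation in diffusion models. arXiv:2608.18237.
- Yang, H. and Madrid Padilla, O. H. (2026). Two-stage score estimation for group-specific diffusion models. arXiv:2610.20979.
- Yang, Y. (2000). Mixing strategies for density estimation. *Ann. Statist.* 28.
- Yang, Y., Zhao, J., Gao, Y., et al. (2026). Domain-adapted diffusion models for conditional independence testing. arXiv:2609.33490.

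## Appendix A. Related work

### A.1 Transfer across noise levels

Yang et al. (2026) prove nonparametric rates for constant weights. Daras et al. (2025) assign auxiliary samples to ranges of noise levels and analyze a bias–variance trade-off for kernel estimates. Xie et al. (2026) and Yang and Madrid Padilla (2026) estimate a structured difference between scores. Farghly et al. (2026) study smoothness in time as a regularizer for linear score networks. These works do not address the minimax cost of choosing a schedule.

### A.2 Sample complexity of score matching

Oko et al. (2023) and Yang et al. (2026) control the variance of the excess loss through its envelope, which is at least of order $d$ per unit of $\tau$.

For a finite class containing an accurate score, Gupta et al. (2024) obtain a per-level sample bound linear in $d$ for a quantile error. They use one noise draw per observation. They also show that selecting the wrong candidate on a rare event can make the $L^2$ error arbitrarily large. Bound (3) avoids this obstruction because $\widehat f$ need not be a candidate.

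Kumar et al. (2025) obtain nearly dimension-free bounds under Lipschitz, time-regularity and hypercontractivity assumptions. Corollary 1 shows that no dimension-free bound of order $\log K/n$ holds at a single level in general.

### A.3 Origins of the techniques

The criterion is model-selection aggregation (Tsybakov, 2003). Algorithm 1 is the aggregating algorithm of Vovk (1990), averaged as in Yang (2000), with an additive slack as in Audibert (2009). The link between mixability and the Bayes risk appears in van Erven et al. (2012). The cost $\log K/n$ for a wide bin is the counterpart, through (2), of the classical log-loss bound. Our contribution concerns narrow bins.

Lemma 1 belongs to the family of information–estimation identities of Guo et al. (2005) and Verdú (2010). Related inequalities in empirical Bayes theory compare score error with the Hellinger distance between noised laws (Jiang and Zhang, 2009).

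The lower bound uses a random codebook for the unconstrained Gaussian channel (Poltyrev, 1994; Anantharam and Baccelli, 2015) inside an Assouad-type hypercube. Sharp transitions in diffusion time are studied by Li and Chen (2024), and through random energy models by Biroli et al. (2024). We use the codebook to hide a rare component, which produces a transition narrower than $d^{-1/2}$.

## Appendix B. Algorithm

For a finite measure $\gamma$ on $J$, write $L_\gamma=\int L_\tau\,\gamma(d\tau)$.

**Algorithm 1.** Run the steps below separately on each bin $I$, or at each level $\tau$ in the unbinned case, with these parameters.

| Case | $\gamma$ | $\beta$ | $\delta$ |
|---|---|---|---|
| Bin with $\kappa\lvert I\rvert\ge1$ | Lebesgue measure on $I$ | $1$ | $0$ |
| Bin with $\kappa\lvert I\rvert<1$ | Lebesgue measure on $I$ | $2\kappa\lvert I\rvert$ | $3\log K/n$ |
| Single level $\tau$ | Unit mass at $\tau$ | $2\kappa$ | $3\log K/n$ |

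1. For $i=0,\dots,n$, form the probability vector $w^{(i)}_k\propto\exp\{-\beta^{-1}\sum_{j\le i}L_\gamma(X_j,Z_j;f_k)\}$.
2. With $w=w^{(i)}$, use Lemma 2 to find $f=f^{(i)}$ such that, for all $(x,z)$,

$$
L_\gamma(x,z;f)\le-\beta\log\sum_kw_ke^{-L_\gamma(x,z;f_k)/\beta}+\beta\delta .
\tag{5}
$$

3. Return $\widehat f=(n+1)^{-1}\sum_{i=0}^nf^{(i)}$.

## Appendix C. Proof of Theorems

### C.1 The value of side information

Let $U$ be a label with at most $K$ values, and let $\xi$ be independent of $(U,X,Z)$. Revealing $U$ reduces the optimal denoising loss by

$$
\Gamma_\tau=\tfrac12\,\mathbb E\bigl\|\mathbb E[\xi\mid X_\tau,Z,U]-\mathbb E[\xi\mid X_\tau,Z]\bigr\|^2 .
$$

**Lemma 1.** *For any law of $(U,X,Z)$, put $V=\mathrm{KL}(P_{U|X,Z}\,\|\,P_{U|X_\tau,Z})$. Then*

$$
\boxed{\ \Gamma_\tau=\tfrac12\,\mathbb E\bigl[V\,(\|\xi\|^2-d)\bigr].\ }
\tag{6}
$$

*Consequently, for every $\lambda\ge1$,*

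$$
\Gamma_\tau\le2\kappa(\lambda)\bigl\{I(U;X\mid Z)+3e^{-\lambda}\log K\bigr\}.
\tag{7}
$$

*Proof.* We may condition on $Z$, rescale so that $\tau=0$, and discard labels of probability zero. Write $W=X+\xi$ and $q_k(y)=\mathbb P(U=k\mid W=y)$.

*Integrability.* For $u\ge0$ we have $\mathbb P\{q_U(W)\le e^{-u}/K\}\le e^{-u}$. Also $0\le V\le\mathbb E[-\log q_U(W)\mid X,\xi]$. Hence

$$
\|V\|_{L^2}\le\|\log q_U(W)\|_{L^2}\le\log K+\sqrt2 .
\tag{8}
$$

The density $p$ of $W$ satisfies

$$
\nabla\log p(y)=-\mathbb E[\xi\mid W=y],\qquad\Delta\log p(y)=\operatorname{tr}\operatorname{Cov}(\xi\mid W=y)-d .
$$

Moreover, $|\log p(y)|=O(1+\|y\|^2)$, and Jensen's inequality gives

$$
\mathbb E[\|\xi\|^2\mid W=y]\le4\log\mathbb E[e^{\|\xi\|^2/4}\mid W=y]\le-4\log p(y).
$$

The same facts hold given $U=k$. Thus $\log q_k$ and its first two derivatives grow polynomially, and $\Delta\log q_U(W)$ is integrable.

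*The identity.* The variable $V$ differs from $\mathbb E[-\log q_U(W)\mid X,\xi]$ by a bounded function of $X$, which is independent of $\xi$. Gaussian integration by parts given $(U,X)$ therefore yields

$$
\mathbb E[V(\|\xi\|^2-d)]=-\mathbb E[(\|\xi\|^2-d)\log q_U(W)]=-\mathbb E[\Delta\log q_U(W)].
$$

Since $\sum_kq_k=1$, we have $\sum_k\Delta q_k=0$, and so

$$
-\sum_kq_k\,\Delta\log q_k=\sum_kq_k\|\nabla\log q_k\|^2 .
$$

Finally, $\nabla\log q_k(y)=\mathbb E[\xi\mid W=y]-\mathbb E[\xi\mid W=y,U=k]$. This proves (6).

*The inequality.* Put $S=(\|\xi\|^2-d)/2$. Laurent and Massart (2000, Lemma 1) show that $\mathbb P(S\ge\sqrt{dx}+x)\le e^{-x}$ for $x>0$. Taking $x=2\lambda+u$ gives

$$
\mathbb P\{S>(2+u)\kappa(\lambda)\}\le e^{-2\lambda-u},\qquad u\ge0 .
$$

Therefore $\|(S-2\kappa(\lambda))_+\|_{L^2}\le\sqrt2\,\kappa(\lambda)e^{-\lambda}$. We also have $V\ge0$ and $\mathbb EV=I(U;X)-I(U;W)\le I(U;X)$. By (6), (8) and Cauchy–Schwarz,

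$$
\Gamma_\tau\le2\kappa(\lambda)I(U;X)+\kappa(\lambda)e^{-\lambda}(\sqrt2\log K+2).
$$

This implies (7), because $K\ge2$. ∎

### C.2 Proof of Theorem 1

For finitely supported $(U,X)$, each row of the table in Algorithm 1 satisfies

$$
\int\Gamma_\tau\,\gamma(d\tau)\le\beta\{I(U;X)+\delta\}.
\tag{9}
$$

For the last two rows, this is (7) with $\lambda=\log n$. For the first row, apply (2) to $P_{X|U=k}$ and $P_X$ and average over $k$. This gives $\int_a^b\Gamma_\tau\,d\tau=I(U;X_a)-I(U;X_b)\le I(U;X)$.

**Lemma 2.** *For every positive probability vector $w$, there is a predictor satisfying (5). It can be chosen measurably in $(z,w)$, and also in $\tau$ in the single-level case.*

*Proof.* Fix $z$ and omit it from the notation. Let $g(x)$ be the right side of (5).

*Finite priors.* Let $X$ have a finitely supported law $\pi$, and draw $U$ with

$$
\mathbb P(U=k\mid X=x)\propto w_ke^{-L_\gamma(x;f_k)/\beta}.
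$$

Direct substitution gives

$$
g(x)=\mathbb E[L_\gamma(x;f_U)\mid X=x]+\beta\,\mathrm{KL}(P_{U|X=x}\|w)+\beta\delta .
$$

The predictor $\mathbb E[\xi\mid X_\tau,U]$ has expected loss at most $\mathbb EL_\gamma(X;f_U)$. The expected loss of $f_\pi$ exceeds that of this predictor by $\int\Gamma_\tau\,d\gamma$. Since $\mathbb E\,\mathrm{KL}(P_{U|X}\|w)\ge I(U;X)$, inequality (9) gives

$$
\mathbb E_\pi L_\gamma(X;f_\pi)\le\mathbb EL_\gamma(X;f_U)+\beta I(U;X)+\beta\delta\le\mathbb E_\pi g(X).
\tag{10}
$$

*Finitely many constraints.* Let $F\subset\mathbb R^d$ be finite and let $\varepsilon>0$. Consider the vectors $v\in\mathbb R^F$ for which some $f$ satisfies $L_\gamma(x;f)-g(x)\le v_x$ on $F$. They form a nonempty, convex, upward closed set. If this set omitted $\varepsilon\mathbf 1$, a separating hyperplane would give a probability vector $\pi$ on $F$ contradicting (10). Hence

$$
\mathcal C_{F,\varepsilon}=\{f:\ L_\gamma(x;f)\le g(x)+\varepsilon\text{ for all }x\in F\}\ne\varnothing .
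$$

*All constraints.* Work in the Hilbert space of predictors that are square integrable under $N(0,e^\tau I_d)(dy)\,\gamma(d\tau)$. If $0\in F$, then $\mathcal C_{F,\varepsilon}$ is bounded and convex. It is closed by Fatou's lemma, and hence weakly compact.

Enumerate the rational points as $x_1=0,x_2,\dots$. The decreasing sets $\mathcal C_j=\mathcal C_{\{x_1,\dots,x_j\},1/j}$ have a common element. The function $g$ is continuous by Assumption 1, and $L_\gamma(\cdot;f)$ is lower semicontinuous by Fatou's lemma. Every common element therefore satisfies (5) at every $x$.

*Measurability.* Choose the common element of least norm. It is the norm limit of the least-norm elements of $\mathcal C_j$. For fixed $j$, the least squared norm is a convex function of the $j$ constraint levels, and these levels are strictly feasible. The least squared norm is therefore continuous in the levels. By weak compactness and uniqueness, so is its minimizer.

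The chosen predictor is thus a Borel function of $(g(x_i))_{i\ge1}$, and it has a jointly measurable version. In the single-level case, first rescale to $\tau=0$, so that $\tau$ enters only through $g$. ∎

Now let $(X_{n+1},Z_{n+1})$ be an independent observation. Apply (5) to $f^{(i)}$ at $(X_{i+1},Z_{i+1})$ and sum over $i$. The logarithms telescope, so for every $k$,

$$
\sum_{i=0}^nL_\gamma(X_{i+1},Z_{i+1};f^{(i)})\le\sum_{i=1}^{n+1}L_\gamma(X_i,Z_i;f_k)+\beta\log K+(n+1)\beta\delta .
$$

The predictor $f^{(i)}$ is independent of $(X_{i+1},Z_{i+1})$. Taking expectations and using convexity and (1), we obtain

$$
\mathbb E\int r_\tau(\widehat f)\,d\gamma\le\min_k\int r_\tau(f_k)\,d\gamma+\beta\Bigl(\frac{\log K}{n+1}+\delta\Bigr).
$$

For the three rows of the table, the remainder is at most $\log K/n$, $8\kappa|I|\log K/n$ and $8\kappa\log K/n$, respectively. Summing over bins, or integrating over levels, proves Theorem 1. ∎

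### C.3 A difference that disappears in a narrow window

We construct a rare component $\epsilon\mu$ that is visible just below a prescribed noise level. Just above that level, it is hidden by a background $\nu$.

**Lemma 3.** *For every $\zeta\in(0,1)$ there are $\Omega\ge1$ and $\lambda_0$ with the following property. Let $\lambda_0\le\lambda\le d$, and put*

$$
\omega=\frac{\Omega}{\sqrt{d\lambda}},\qquad\epsilon=\mathbb P\bigl(\chi_d^2\ge d+\sqrt{d\lambda}\bigr).
$$

*Then $\epsilon\ge e^{-\lambda/2}$. For every $\tau_*$, there are a finitely supported law $\nu$ and a uniform law $\mu$ on a cube such that $R_\tau=\nu_\tau/(\epsilon\mu_\tau)$ satisfies*

$$
\mu_{\tau_*-\omega}\{R_{\tau_*-\omega}>\zeta\}\le\zeta,\qquad\mu_{\tau_*+\omega}\{R_{\tau_*+\omega}<1/\zeta\}\le\zeta .
\tag{11}
$$

*Proof.* Set $D=200/\zeta$ and define $\Omega$ by $e^{\Omega/4}=4D^7/\zeta$. Take $\lambda_0\ge4\Omega$ large enough that $D^{2/d}\le2$ whenever $d\ge\lambda_0$.

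*Chi-square estimates.* Let $\varphi$ and $\overline F$ be the density and upper tail of $\chi_d^2$. Stirling's formula gives $\varphi(d)\ge c/\sqrt d$. For $v\ge0$,

$$
\frac{\varphi(d+v)}{\varphi(d)}=(1+v/d)^{d/2-1}e^{-v/2}\ge\frac{e^{-v^2/(4d)}}{1+v/d}.
$$

Integrating over $v\in[\sqrt{d\lambda},\sqrt{d\lambda}+\sqrt d]$ gives $\epsilon\ge c\,e^{-(\sqrt\lambda+1)^2/4}$. This is at least $e^{-\lambda/2}$ once $\lambda_0$ is large.

For $x>0$, the derivative of $\log\varphi$ on $[x,\infty)$ lies between $-1/2$ and $-(1-d/x)/2$. Therefore

$$
\frac12\Bigl(1-\frac dx\Bigr)\le\frac{\varphi(x)}{\overline F(x)}\le\frac12 .
\tag{12}
$$

By scaling, we may assume that $e^{-\tau_*}=x_*:=d+\sqrt{d\lambda}$. Since $4\Omega\le\lambda\le d$, the interval $[x_*e^{-\omega},x_*e^{\omega}]$ lies in $[d+\sqrt{d\lambda}/2,\,3d]$. On it, (12) shows that the derivative of $-\log\overline F(x)$ with respect to $\log x$ is at least $\sqrt{d\lambda}/4$. Hence

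$$
\overline F(x_*e^{\omega})\le e^{-\Omega/4}\epsilon,\qquad\overline F(x_*e^{-\omega})\ge e^{\Omega/4}\epsilon .
\tag{13}
$$

*The codebook.* Let $v_d$ be the volume of the unit ball. Let $\mu$ be uniform on a cube of volume $Nv_d$, and let $\nu$ be the empirical law of $N$ independent points $y_1,\dots,y_N$ drawn from $\mu$.

Fix $\tau\in\{\tau_*-\omega,\tau_*+\omega\}$ and put $x=e^{-\tau}$. For a point $y$, let $u_i=\|y-y_i\|^d$. Then

$$
Nv_d\,\nu_\tau(y)=\sum_i\phi(u_i),\qquad\phi(u)=v_d\Bigl(\frac x{2\pi}\Bigr)^{d/2}e^{-xu^{2/d}/2}.
$$

In polar coordinates, $\Phi(u):=\int_u^\infty\phi=\overline F(xu^{2/d})$. The upper bound in (12), together with $x\le3d$ and $D^{2/d}\le2$, gives $\phi(u)\le6\Phi(u)/u$ for $0<u\le D$. Consequently,

$$
\Phi(1/D)\le D^6\overline F(x),\qquad\Phi(D)\ge D^{-6}\overline F(x),\qquad\phi(D)\le6\Phi(D)/D .
\tag{14}
$$

Choose $r_0$ so that $\Phi(r_0^d)\le\Phi(D)/2$ for both values of $\tau$. Call $y$ *deep* if the cube contains the ball of radius $r_0$ around $y$. Choose $N$ so large that deep points have $\mu_\tau$-probability at least $1-1/D$ for both values of $\tau$.

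At a deep point, $1/2\le Nv_d\,\mu_\tau(y)\le1$. The $u_i$ are independent, with a density that is at most $1/N$ everywhere and equals $1/N$ on $[0,r_0^d]$.

*Upper estimate at a deep point.* With probability at least $1-1/D$, no $u_i$ is smaller than $1/D$. The terms with $u_i\ge1/D$ have total mean at most $\Phi(1/D)$. By Markov's inequality and (14), $\sum_i\phi(u_i)\le D^7\overline F(x)$ with probability at least $1-2/D$.

*Lower estimate at a deep point.* The terms with $u_i\ge D$ have total mean at least $\Phi(D)/2$. Their total variance is at most $\phi(D)\Phi(D)\le6\Phi(D)^2/D$. By Chebyshev's inequality, their sum is at least $\Phi(D)/4$ with probability at least $1-96/D$.

Thus, with probability at least $1-99/D$ over the codebook and an independent $y\sim\mu_\tau$,

$$
\tfrac14D^{-6}\,\overline F(x)\le\frac{\nu_\tau(y)}{\mu_\tau(y)}\le2D^7\,\overline F(x).
$$

By (13) and the choice of $\Omega$, the sum of the two probabilities in (11) has expectation at most $198/D<\zeta$ over the codebook. Some codebook therefore satisfies (11). ∎

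### C.4 Proofs of Theorem 2 and Corollary 1

Apply Lemma 3 with $\zeta=\eta/140$ and $\lambda=\log n$. Then $\epsilon\ge n^{-1/2}$, $2\omega\le1\le\Lambda$ and $1\le2\omega\kappa\le4\Omega$.

**Blocks.** Group consecutive bins into blocks, closing each block as soon as its length reaches $2\omega$. Attach any leftover bins to the last block. Each block contributes between $1$ and $8\Omega+1$ to $B_{\rm eff}$. The number $M$ of blocks therefore satisfies

$$
\frac{B_{\rm eff}}{8\Omega+1}\le M\le B_{\rm eff}.
\tag{15}
$$

In the unbinned case, take $M=\lfloor\Lambda/(2\omega)\rfloor$ equal blocks, and (15) again holds. Let $\nu_j,\mu_j,R_{j,\tau}$ be given by Lemma 3 with $\tau_*$ the midpoint of block $j$.

**Targets and sources.** Put $m=\lfloor\log_2K\rfloor$ and $a=1/(10n\epsilon)$. For $j\le M$, $i\le m$ and $\varsigma=\pm1$, let $\mathsf T_{ji\varsigma}$ be translation to a site in $\mathbb R^d$. The sites are far from each other and from the origin, so that all translated supports are disjoint. For $\theta\in[-1,1]^{M\times m}$, define

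$$
P_\theta=\bigl(1-Mma(2+3\epsilon)\bigr)\delta_0+a\sum_{j,i,\varsigma}\mathsf T_{ji\varsigma}\Bigl(\nu_j+\frac{3+\varsigma\theta_{ji}}2\,\epsilon\mu_j\Bigr).
$$

This is a probability measure, since $5Mma\le Mm/(2\sqrt n)<1$ by (4) and (15). All pairwise density ratios lie in $[1/2,2]$.

The targets are the $P_\theta$ with $\theta\in\{\pm1\}^{M\times m}$. The sources are the $2^m$ targets for which all rows of $\theta$ are equal, repeated if necessary to give $K$ sources. Set

$$
\varrho=Mma\epsilon=\frac{Mm}{10n},\qquad\rho=\frac{\varrho}{20}.
$$

By (15), $\rho\ge c_\eta B_{\rm eff}\log K/n$.

**Divergences.** Below, $o(1)$ refers to the separation of the sites tending to infinity with everything else fixed. Uniformly in $\theta,\theta'$ and $\tau\in J$,

$$
\mathrm{KL}(P_{\theta,\tau}\|P_{\theta',\tau})=a\epsilon\sum_{j,i}E_j(\tau;\theta_{ji},\theta'_{ji})+o(1),
\tag{16}
$$

where

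$$
E_j(\tau;u,u')=\mathbb E_{\mu_{j,\tau}}\sum_{\varsigma=\pm1}\Bigl(R_{j,\tau}+\frac{3+\varsigma u}2\Bigr)\log\frac{2R_{j,\tau}+3+\varsigma u}{2R_{j,\tau}+3+\varsigma u'} .
$$

To see this, integrate over the Voronoi cells of the sites and the origin. The mass of each noised component outside its own cell tends to zero. The map $(p,q)\mapsto p\log(p/q)$ is Lipschitz on the cone $1/2\le p/q\le2$, so this mass changes the integral by $o(1)$.

Each $\epsilon E_j$ is a divergence between two noised measures of equal mass on two copies of $\mathbb R^d$. Hence $E_j$ is nonnegative, and it is nonincreasing in $\tau$ by data processing.

For $u=\pm1$,

$$
E_j(\tau;u,-u)=\mathbb E_{\mu_{j,\tau}}\log\frac{R_{j,\tau}+2}{R_{j,\tau}+1}\in[0,\log2].
$$

By (11) and monotonicity, this is at least $\log2-2\zeta$ at the lower end of block $j$. It is at most $2\zeta$ at the upper end. Its total decrease outside block $j$ is therefore at most $4\zeta$.

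Pinsker's inequality gives $E_j(\tau;u,0)\ge\mathbb E_{\mu_{j,\tau}}[1/(4R_{j,\tau}+6)]$ for $u=\pm1$. By (11) and monotonicity,

$$
E_j(\tau_0;u,0)\ge\frac{1-\zeta}{6+4\zeta}\ge\frac17 .
\tag{17}
$$

**Part (i).** On block $j$, use the source whose common row is the $j$th row of $\theta$. By (2) and (16), its risk on that block is $a\epsilon$ times the total decrease of the terms on which it disagrees with $\theta$, up to $o(1)$.

It agrees with $\theta$ on row $j$. Each term is therefore charged only outside its own block, and $\mathcal R^\star\le4\zeta\varrho+o(1)$. Moreover, any two targets satisfy

$$
\mathrm{KL}(P_{\theta,\tau_1}\|P_{\theta',\tau_1})\le2\zeta\varrho+o(1).
\tag{18}
$$

For large separation, the sum of these bounds is at most $7\zeta\varrho=\eta\rho$.

**Part (ii).** Let $\theta$ be uniform on the hypercube, and let $\bar\theta$ be its posterior mean. Since $P_\theta$ is affine in $\theta$, the posterior predictive law is $P_{\bar\theta}$. By (1), $f_{P_{\bar\theta}}$ is the Bayes predictor at every noise level. Likewise, $P_{\bar\theta,\tau_0}$ is the Bayes estimator under KL loss.

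The masses of the atoms do not depend on $\theta$. A non-atomic observation at site $(j,i,\varsigma)$ contributes a likelihood factor proportional to $3+\varsigma\theta_{ji}$. Thus $\bar\theta_{ji}=0$ unless a non-atomic observation falls at one of the two sites $(j,i,\pm)$. That event has probability at most $3na\epsilon=3/10$. By (16) and (17),

$$
\mathbb E\,\mathrm{KL}(P_{\theta,\tau_0}\|P_{\bar\theta,\tau_0})\ge\tfrac7{10}\cdot\tfrac17\,\varrho-o(1)=\frac{\varrho}{10}-o(1).
$$

By convexity of KL, (18) also holds with $\theta'=\bar\theta$. Identity (2) now gives

$$
\mathbb E\,\mathcal R(f_{P_{\bar\theta}})\ge\frac{\varrho}{10}-2\zeta\varrho-o(1).
$$

Both lower bounds exceed $\rho$ for a sufficiently large finite separation. This proves Theorem 2. ∎

**Proof of Corollary 1.** The upper bound is (3). For the lower bound, apply Theorem 2 in the unbinned case with $\Lambda=1$ and $\eta=1/2$. Condition (4) holds because $\kappa^2\le4d\log n$. The function

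$$
\tau\mapsto\mathbb E\bigl[r_\tau(f_{P_{\bar\theta}})-\min_kr_\tau(f_k)\bigr]
$$

has integral at least $\rho/2$, so it is at least $\rho/2$ at some level. The predictor $f_{P_{\bar\theta}}$ is Bayes at that level. Rescaling $X$ moves this level to any prescribed $\tau$ without changing the risks. ∎

### C.5 Proof of Theorem 3

Fix $\tau$, and give each $Q_k$ the same $Z$-marginal as $P$. Write $r_k=r_\tau(f_k)$, and define the following functions of $(x,z)$:

$$
h_k=L_\tau(\cdot\,;f_k)-L_\tau(\cdot\,;f_P)=a_k+\psi_k,
$$

$$
a_k=\tfrac12\mathbb E_\xi\|f_k-f_P\|^2,\qquad\psi_k=\mathbb E_\xi\langle f_k-f_P,\,f_P-\xi\rangle .
$$

Then $\mathbb E_Ph_k=\mathbb E_Pa_k=r_k$.

**An envelope of order $\sqrt d$.** Let $\lambda\ge1$, let $E$ be an event with $P(E)\ge Ae^{-\lambda}$, and put $\mu=P(\cdot\mid E)$. For $\nu\in\{P,Q_k\}$ we have $d\mu/d\nu\le e^\lambda$. Under $\nu$, draw a binary label with

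$$
\mathbb P(U=1\mid X,Z)=e^{-\lambda}\,\frac{d\mu}{d\nu}(X,Z).
$$

Then $\mathbb P(U=1)=e^{-\lambda}$, and the law of $(X,Z)$ given $U=1$ is $\mu$. The entropy of $U$ is at most $(\lambda+1)e^{-\lambda}$. Keeping only the contribution of $U=1$ to $\Gamma_\tau$, we obtain from (7) that

$$
\tfrac12\mathbb E_\mu\|f_\mu-f_\nu\|^2\le2\kappa(\lambda)(\lambda+1+3\log2)\le9\lambda\kappa(\lambda).
$$

By (1) applied to $\mu$, it follows that $|\mathbb E_\mu h_k|\le9\lambda\kappa(\lambda)$. The triangle inequality gives $\mathbb E_\mu a_k\le36\lambda\kappa(\lambda)$.

Consider the three events on which $h_k$, $-h_k$ or $a_k$ exceeds its respective bound. None of them can have probability at least $Ae^{-\lambda}$, since it could then serve as $E$. Hence

$$
P\{a_k+|h_k|>45\lambda\kappa(\lambda)\}\le3Ae^{-\lambda}\qquad\text{for all }\lambda\ge1 .
\tag{19}
$$

Set $\lambda_*=4\log(nKA)$ and $H=45\lambda_*\kappa(\lambda_*)$. Let $\mathcal G$ be the event that $a_k+|h_k|\le H$ for all $k$. By (19), $P(\mathcal G^c)\le3n^{-4}$. Integrating (19) over $\lambda\ge\lambda_*$ gives $\|a_k+|h_k|\|_{L^2(P)}\le CH$. With $\widetilde h_k=h_k\mathbf 1_{\mathcal G}$, we conclude that

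$$
r_k\le CH,\qquad|\widetilde h_k|\le H,\qquad|\mathbb E\widetilde h_k-r_k|\le CH/n^2 .
\tag{20}
$$

**A variance bound.** Let $g=\psi_k\mathbf 1_{\mathcal G}$, so that $|g|\le H$. Draw $U\in\{\pm1\}$ with $\mathbb E[U\mid X,Z]=g/H$. Bounding the KL divergence from the uniform law by the $\chi^2$ divergence gives $I(U;X\mid Z)\le\mathbb Eg^2/H^2$. Moreover,

$$
\mathbb Eg^2=\mathbb E[g\psi_k]=H\,\mathbb E\bigl[U\langle f_k-f_P,\ f_P-\mathbb E[\xi\mid X_\tau,Z,U]\rangle\bigr]\le2H\sqrt{r_k\Gamma_\tau}.
$$

By (7),

$$
(\mathbb Eg^2)^2\le8\kappa(\lambda_*)\,r_k\,(\mathbb Eg^2+3H^2n^{-4}).
$$

Hence $\mathbb Eg^2\le16\kappa(\lambda_*)r_k+3H^2n^{-4}$. Since also $\mathbb E[a_k^2\mathbf 1_{\mathcal G}]\le Hr_k$, we get

$$
\mathbb E\widetilde h_k^2\le CH(r_k+H/n).
\tag{21}
$$

**Combining the bounds.** Apply Bernstein's inequality with (20) and (21), and take a union bound over $k$. With probability at least $1-C/n$, every observation lies in $\mathcal G$ and

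$$
\Bigl|\frac1n\sum_ih_k(X_i,Z_i)-r_k\Bigr|\le\frac{r_k}3+\frac{CH\lambda_*}n\qquad\text{for all }k .
$$

On this event, $r_{\widehat k}\le2\min_kr_k+CH\lambda_*/n$. On its complement, $r_{\widehat k}\le CH$. Since $H\lambda_*\le C\sqrt d\,\lambda_*^3$, the theorem follows. ∎

### C.6 Proof of Corollary 2

Project $\widehat f$ onto the centered ball of radius $R$. This does not increase $\|\widehat f-\xi\|$ when $\|\xi\|\le R$. Otherwise, the projected error is at most $2\|\xi\|$. The risk therefore increases by at most $2\Lambda\,\mathbb E[\|\xi\|^2\mathbf 1\{\|\xi\|>R\}]$. Choose $R$ so that this is at most $B_{\rm eff}\log K/n$.

For a bounded predictor $f$, the reverse SDE has a unique weak solution. The Girsanov bound (see Chen et al., 2023) states that its output law $\widehat P(\cdot|Z)$ satisfies

$$
\mathbb E_Z\,\mathrm{KL}\bigl(\mathrm{Law}(X(t_0)\mid Z)\,\|\,\widehat P(\cdot|Z)\bigr)\le\iota_T+\mathcal R(f).
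$$

Theorem 4 of Berrett et al. (2020) bounds the conditional excess Type I error by the total variation distance between the true and estimated $n'$-fold conditional product laws. Pinsker's inequality, additivity of KL, Jensen's inequality and Theorem 1 give the stated bound. ∎
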